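# Sharp Rates for the Gradient Convergence of Direct Search on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with forcing function $c\alpha^p$ and step-size expansion drives the whole gradient sequence to zero. We determine how fast this happens for convex objectives with an $L$-Lipschitz gradient and a bounded initial level set. The worst case is taken over such objectives and over all sequences of direction sets with a given lower bound on the cosine measure. In each dimension $n\ge3$, the worst-case value of $\sup_{j\ge k}\|\nabla f(x_j)\|$ has exact order $k^{-(p-1)}$ if $1<p\le2$, and $k^{-1/(2p-2)}$ if $p>2$. The exponent therefore jumps from $1$ to $1/2$ at $p=2$. For $p=2$ and large $L/c$, the best constant in the rate $k^{-1}$ is doubly exponential in $n$, and the best exponent valid uniformly in $n$ is $1/2+\Theta(c/L)$.

**Keywords:** derivative-free optimization, direct search, sufficient decrease, last-iterate convergence, lower bounds

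## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and convex but only its values are available. Direct search [9] approaches (1.1) by polling finitely many directions with a step size $\alpha$. In the version studied here, a trial point is accepted if it lowers $f$ by more than $c\alpha^p$. The step size grows after an acceptance and shrinks otherwise.

**Direct search and known convergence rates.** Huang and Zhang [8] prove that this method satisfies $\|\nabla f(x_k)\|\to0$ whenever $f$ is bounded below and has a Lipschitz gradient; see also [4, Theorem 2.2]. Their theorem gives no rate. The complexity bounds of Vicente [15] and of Dodangeh and Vicente [3] concern the *first* iteration with a small gradient. The gradient bounds of Konečný and Richtárik [10] concern the unsuccessful iterations of a method without expansion.

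For convex $f$ and $p=2$, the smallest gradient norm and the error in function value are both $O(1/k)$ [3]. The second bound implies $\|\nabla f(x_k)\|=O(k^{-1/2})$. To our knowledge, this is the best available rate for the whole sequence. The gap between $k^{-1}$ and $k^{-1/2}$ does not arise for gradient descent with step size at most $2/L$, whose gradient norms are nonincreasing [1, Theorem 3]. In direct search, the gradient norm may rebound after becoming small.

**Recent developments.** Derivative-free line-search methods admit bounds on the gradient in terms of the step sizes at every iteration [2]. Limits on last-iterate gradient rates of first-order methods are studied in [13, 14]. Closest in spirit to our main upper bound are the dimension-dependent bounds on the length of gradient trajectories [6, 11], which also exploit the compactness of the unit sphere.

**Contribution.** We determine how far the full-limit theorem of [8] can be quantified for convex functions with a Lipschitz gradient and a bounded initial level set. Let $W_n(k)$ be the worst-case value of $\sup_{j\ge k}\|\nabla f(x_j)\|$ (Definition 2.1). For every fixed $n\ge3$, we prove

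$$W_n(k)=\begin{cases}\Theta\big(k^{-(p-1)}\big), & 1<p\le2,\\[2pt] \Theta\big(k^{-1/(2p-2)}\big), & p>2.\end{cases} \tag{1.2}$$

For the usual choice $p=2$, this improves $k^{-1/2}$ to the optimal $k^{-1}$. The proof produces a constant that is doubly exponential in $n$, and we show that this is unavoidable. When $L/c$ is large and $n\ge6$, the best constant is $L\exp\big((L/c)^{\Theta(n)}\big)$. For large $L/c$, the best dimension-free exponent is $1/2+\Theta(c/L)$, and the corresponding lower bound needs only $O(\log\log k)$ variables.

The instances in our lower bounds depend on $k$. Except for the elementary lower bound in (1.2) for $p\le2$, they use direction sets that vary with the iteration, as the framework of [8] permits.

**Organization.** The setting is fixed in Section 2, and Section 3 derives two basic estimates. Section 4 proves (1.2) as Theorem 4.1. Section 5 treats the dependence on the dimension (Theorem 5.1). Section 6 lists what remains open.

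## 2 Framework and assumptions of the algorithm

We use the method analyzed in [8].

**Algorithm 2.1** Direct search with sufficient decrease and expansion

---

The inputs are $x_0\in\mathbb R^n$, $\alpha_0>0$, $0<\theta<1<\gamma$, $c>0$, and $p>1$. Iteration $k\ge0$ consists of three steps.

1. Choose a direction set $\mathcal D_k$.
2. If some $d\in\mathcal D_k$ satisfies
$$f(x_k)-f(x_k+\alpha_kd)>c\alpha_k^p, \tag{2.1}$$
the iteration is *successful*: put $x_{k+1}=x_k+\alpha_kd$ for one such $d$, and $\alpha_{k+1}=\gamma\alpha_k$.
3. Otherwise it is *unsuccessful*: put $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

---

The cosine measure of a finite set $\mathcal D$ of unit vectors is $\operatorname{cm}(\mathcal D)=\min_{\|v\|=1}\max_{d\in\mathcal D}d^{\mathsf T}v$. Fix $\kappa\in(0,1)$, $L>0$, and $R>0$.

**Assumption 2.1.** *Every $\mathcal D_k$ consists of finitely many unit vectors and satisfies $\operatorname{cm}(\mathcal D_k)\ge\kappa$.*

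**Assumption 2.2.** *The function $f$ is convex and differentiable, $\nabla f$ is $L$-Lipschitz, and $\{x:f(x)\le f(x_0)\}$ has diameter at most $R$.*

A run of Algorithm 2.1 is *admissible* if both assumptions hold. We write $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-\min f$. Every admissible run satisfies the standard inequalities

$$\|g_k\|\le LR,\qquad \frac{\|g_k\|^2}{2L}\le\Delta_k\le R\|g_k\|. \tag{2.2}$$

**Definition 2.1** (Worst-case gradient norm)**.** For fixed $\alpha_0,\theta,\gamma,c,p,\kappa,L,R$, let $W_n(k)$ be the supremum of $\|g_j\|$ over all $j\ge k$ and all admissible runs in $\mathbb R^n$.

**Remark 2.1.**

(a) Without convexity, there is in general no rate that is uniform over the direction sets. Let $p=2$, $x_0=0$, and $f(y,z)=\psi(y)+2cz^2$. Here $\psi$ is coercive, $\psi'$ is Lipschitz, and $\psi(y)\ge-2cy^2$ with equality on $[-1,1]$. The four diagonal directions never satisfy (2.1) at the origin. After polling them for an arbitrarily long time, switch to the coordinate directions. Steps along $(1,0)$ then satisfy (2.1) until $y$ reaches $[1/(2\gamma),1]$, where $\|\nabla f\|\ge2c/\gamma$.

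(b) Our upper bounds use $x_{k+1}=x_k$ on unsuccessful iterations. They do not cover the variant in [8, Remark 2.1(a)].

## 3 Preliminary results

Put $\nu=\min\{1,p-1\}$, $\bar\alpha=\max\{\alpha_0,\gamma(LR^2/c)^{1/p}\}$, and

$$K=\max\left\{\frac{LR}{\alpha_0^\nu},\ \frac{c\bar\alpha^{p-1-\nu}+L\bar\alpha^{1-\nu}/2}{\kappa\theta^\nu},\ \frac{L\bar\alpha^{1-\nu}}{\gamma^\nu-1}\right\}. \tag{3.1}$$

The first lemma extends the classical estimate for unsuccessful iterations [9] to all iterations. It is a quantitative form of the argument for [4, Theorem 2.2].

**Lemma 3.1.** *In an admissible run, $\alpha_k\le\bar\alpha$ and $\|g_k\|\le K\alpha_k^\nu$ for all $k\ge0$.*

*Proof.* A successful iteration has $c\alpha_k^p<\Delta_0\le LR^2$, which gives the first bound. The second holds at $k=0$ by (2.2). Suppose that it holds at $k$.

If iteration $k$ is unsuccessful, take $d\in\mathcal D_k$ with $-g_k^{\mathsf T}d\ge\kappa\|g_k\|$. Then $c\alpha_k^p\ge\kappa\alpha_k\|g_k\|-L\alpha_k^2/2$, and hence $\|g_{k+1}\|=\|g_k\|\le K(\theta\alpha_k)^\nu$.

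If it is successful, then $\|g_{k+1}\|\le K\alpha_k^\nu+L\alpha_k\le K(\gamma\alpha_k)^\nu$. □

The next lemma is a best-iterate bound of the type proved in [3]. We include a proof because we need the constant. Let

$$s=\frac p\nu-1=\max\left\{p-1,\frac1{p-1}\right\},\qquad C_0=\frac{5RK^{s+1}c^{-1}\log(\gamma/\theta)+(K\alpha_0^\nu)^s}{\log(1/\theta)}.$$

**Lemma 3.2.** *In an admissible run, $\min_{i\le k}\|g_i\|\le(C_0/k)^{1/s}$ for all $k\ge1$.*

*Proof.* Let $\epsilon=\min_{i\le k}\|g_i\|$, which we may assume positive. Let $S$ and $U$ count the successful and unsuccessful iterations before $k$. By Lemma 3.1, a successful iteration $i$ lowers $f$ by at least $c(\|g_i\|/K)^{s+1}$.

Put $B=RK^{s+1}/(c\epsilon^s)$. At most $B$ of the successful iterations have $\Delta_i\le R\epsilon$. For $m\ge0$, those with $2^mR\epsilon<\Delta_i\le2^{m+1}R\epsilon$ have $\|g_i\|\ge2^m\epsilon$, so there are at most $2^{1-ms}B$ of them. Since $s\ge1$, summing gives $S\le5B$.

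Lemma 3.1 also gives $\epsilon\le K(\alpha_0\gamma^S\theta^U)^\nu$. Since $\nu s\ge1$,

$$U\log(1/\theta)\le S\log\gamma+\frac1\nu\log\frac{K\alpha_0^\nu}{\epsilon}\le S\log\gamma+\left(\frac{K\alpha_0^\nu}{\epsilon}\right)^s.$$

Therefore $k=S+U\le C_0\epsilon^{-s}$. □

## 4 Main results

Section 4.1 states the theorem. Sections 4.2 and 4.3 develop the tools for the upper and lower bounds, and Section 4.4 assembles the proof.

### 4.1 Main theorem and proof strategy

**Theorem 4.1.** *Let $n\ge3$. Define $e(p)=p-1$ for $1<p\le2$ and $e(p)=1/(2p-2)$ for $p>2$. There are constants $C_1,C_2>0$, depending only on $n$ and the parameters in Definition 2.1, such that*

$$C_1k^{-e(p)}\le W_n(k)\le C_2k^{-e(p)}\quad\text{for all }k\ge1.$$

*The upper bound also holds for $n\le2$.*

In view of Lemma 3.2, the issue is how far the gradient norm can rebound. For $p\le2$, accepted steps make a uniformly acute angle with the negative gradient. Convexity then forces the gradient to point in a new direction each time its norm grows by a fixed factor, and the unit sphere has room for only finitely many such directions.

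For $p>2$, accepted steps can be almost orthogonal to the gradient. We construct a convex function and a descending path along which the gradient norm grows from $\epsilon$ to a multiple of $\sqrt\epsilon$. By (2.2), no larger order is possible.

### 4.2 Rebounds of the gradient norm and last exit times

**Lemma 4.1.** *Let $1<p\le2$, and put*

$$\mu=c/K,\qquad Q=1+L\bar\alpha^{2-p}/c,\qquad M=(2Q)^{(1+4/\mu)^n}.$$

*In an admissible run, $\|g_j\|\le M\|g_i\|$ whenever $i\le j$.*

*Proof.* We first show that every iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\mu\|g_k\|\,\|x_{k+1}-x_k\|,\qquad \|g_{k+1}\|\le Q\|g_k\|. \tag{4.1}$$

Only successful iterations need checking. The first inequality follows from (2.1) and Lemma 3.1, since $\nu=p-1$. For the second, convexity and (2.1) give $c\alpha_k^{p-1}\le\|g_k\|$, so $L\alpha_k\le(Q-1)\|g_k\|$.

By (4.1), we may assume $g_i\ne0$. Put $\epsilon_m=(2Q)^m\|g_i\|$, and let $J\ge0$ be the least integer with $\|g_j\|\le\epsilon_J$. For $0\le m<J$, define the last exit time

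$$k_m=\max\{k:\ i\le k\le j,\ \|g_k\|\le\epsilon_m\}.$$

Then $k_m<j$ and $\|g_{k_m+1}\|>\epsilon_m$, so (4.1) yields $\|g_{k_m}\|>\epsilon_m/Q$.

Take $m<m'<J$, and write $a=k_m$ and $b=k_{m'}$. We have $a\le b$ and $\|g_b\|>2\|g_a\|$, so $x_a\ne x_b$. Moreover, $\|g_k\|\ge\|g_a\|$ for $a\le k\le b$. Summing (4.1) gives

$$\delta:=f(x_a)-f(x_b)\ge\mu\|g_a\|\,\|x_a-x_b\|.$$

By convexity, $g_b^{\mathsf T}(x_a-x_b)\le\delta\le g_a^{\mathsf T}(x_a-x_b)$. Consequently,

$$\left(\frac{g_a}{\|g_a\|}-\frac{g_b}{\|g_b\|}\right)^{\!\mathsf T}(x_a-x_b)\ \ge\ \frac{\delta}{2\|g_a\|}\ \ge\ \frac\mu2\|x_a-x_b\|.$$

Thus the $J$ unit vectors $g_{k_m}/\|g_{k_m}\|$ are at mutual distance at least $\mu/2$. The open balls of radius $\mu/4$ around them are disjoint and lie in a ball of radius $1+\mu/4$. Comparing volumes gives $J\le(1+4/\mu)^n$. □

### 4.3 Ladders and a hard instance

Let $n\ge3$ and $p\ge2$, and write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. The instance is built from the following configuration.

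**Definition 4.1** (Ladder)**.** Let $N\ge1$ and $0<\eta\le1/2$. An *$(N,\eta)$-ladder* consists of unit vectors $v_0,\dots,v_N,w_1,\dots,w_N\in\mathbb R^{n-1}$ such that $v_0^{\mathsf T}v_1\ge\eta$ and, for $1\le j\le N$,

$$w_j^{\mathsf T}v_i\le-2\eta\ \ (i<j),\qquad w_j^{\mathsf T}v_j=0,\qquad w_j^{\mathsf T}v_{j+1}\ge2\eta\ \ (\text{if }j<N).$$

**The base directions.** Fix $\sigma\in(0,1]$ and a finite set $\mathcal D$ of unit vectors with $\operatorname{cm}(\mathcal D)\ge\kappa$, all of whose $z$-components have absolute value at least $\sigma$.

Such a set exists in every dimension for $\sigma=(1-\kappa)/2$. Indeed, let $\Sigma$ be the set of unit vectors with $|z|\ge\sigma$. Every unit vector has inner product at least $\sqrt{1-\sigma^2}\ge1-\sigma$ with some element of $\Sigma$. Hence a finite $\sigma$-net of $\Sigma$ has cosine measure at least $1-2\sigma=\kappa$. We use this value of $\sigma$ unless stated otherwise.

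**The parameters.** Set

$$\beta=\frac{2}{\theta\sigma^2L},\qquad \Lambda=\frac{\min\{1,\gamma-1\}}{\beta}\le\frac L2,\qquad \ell=\min\{\alpha_0,R/10\}. \tag{4.2}$$

Given an $(N,\eta)$-ladder and numbers $q\ge3/\eta$ and $r\in(0,1)$, define

$$\lambda=\frac{\eta(1-r)}{4q},\qquad G_j=\frac{\eta\Lambda\ell}{64}\,r^Nq^{j-2N}\quad(0\le j\le N). \tag{4.3}$$

These choices give

$$G_N^2=\frac{\eta\Lambda\ell}{64}\,r^NG_0,\qquad \beta G_0\le\frac{G_0}{\Lambda}\le\frac{\ell}{64}. \tag{4.4}$$

Let $a_0=v_0$, and $a_j=\sqrt{1-\lambda^2}\,w_j+\lambda v_j$ for $j\ge1$. These are unit vectors. Since $\lambda\le\eta/24$, Definition 4.1 implies

$$a_j^{\mathsf T}v_i\le0\ \ (i<j),\qquad a_j^{\mathsf T}v_j=\lambda\ \ (j\ge1),\qquad a_j^{\mathsf T}v_{j+1}\ge\eta\ \ (j<N). \tag{4.5}$$

**The path and the function.** Put $\ell_0=\ell$, and $\ell_j=\ell(r/q)^{j-1}$ for $1\le j\le N$. Define vertices and segments by

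$$P_0=0,\qquad P_{j+1}=P_j+\ell_jv_j,\qquad \Gamma_j=[P_j,P_{j+1}]\qquad(0\le j\le N).$$

With $\tau_j=4G_j^2/\Lambda$, let $\phi_0,\dots,\phi_N$ be the affine functions determined by

$$\nabla\phi_j=-G_ja_j,\qquad \phi_0(0)=0,\qquad \phi_j(P_j)=\phi_{j-1}(P_j)-\tau_j\quad(j\ge1).$$

Let $H=\max_j\phi_j$, and let $h(y)=\min_{y'}\{H(y')+\frac\Lambda2\|y-y'\|^2\}$ be its Moreau envelope. Smoothed maxima of affine functions are a standard source of lower bounds [7]. We use the following facts [12, Theorem 2.26]: $h$ is convex, $\nabla h$ is $\Lambda$-Lipschitz, and

$$\nabla h(y)=g\iff g\in\partial H(y-g/\Lambda). \tag{4.6}$$

**Lemma 4.2.** *The function $h$ has the following properties.*

(a) *If $\operatorname{dist}(y,\Gamma_0)\le G_0/\Lambda$, then $\nabla h(y)=-G_0v_0$.*

(b) *If $y\in\Gamma_j$ with $j\ge1$, then $\|\nabla h(y)\|\le G_j$ and $-\nabla h(y)^{\mathsf T}v_j\ge\lambda G_j$.*

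(c) *$\|\nabla h(P_{N+1})\|=G_N$.*

*Proof.* Fix $y\in\Gamma_j$ with $0\le j\le N$. We compare $\phi_j(y)$ with the other pieces.

*Later pieces.* Let $i>j$. The vector $P_i-y$ is a nonnegative combination of $v_j,\dots,v_{i-1}$, so (4.5) gives $\phi_i(y)\le\phi_i(P_i)$. Each $\phi_l$ decreases along $\Gamma_l$, so $\phi_i(P_i)\le\phi_j(y)-\tau_i$. Hence $\phi_i(y)\le\phi_j(y)-\tau_i$.

*Earlier pieces.* Suppose that $i\le j-2$, or that $i=j-1$ and $y=P_{j+1}$. Then $y-P_{i+1}$ differs from $\ell_{i+1}v_{i+1}$ by a vector of norm at most

$$\sum_{l\ge i+2}\ell_l\le\frac{\ell_{i+1}}{q-1}\le\frac\eta2\,\ell_{i+1}.$$

Since $G_i\ell_{i+1}=r^iG_0\ell$, it follows from (4.5) that

$$\phi_i(y)\le\phi_i(P_{i+1})-\frac\eta2\,r^iG_0\ell.$$

Following the path from $P_{i+1}$ to $y$ gives

$$\phi_j(y)\ge\phi_i(P_{i+1})-\sum_{l=i+1}^j(\lambda G_l\ell_l+\tau_l).$$

By (4.3) and (4.4),

$$\sum_{l=i+1}^j\lambda G_l\ell_l\le\frac{\lambda q}{1-r}\,r^iG_0\ell=\frac\eta4\,r^iG_0\ell,\qquad \tau_j+\sum_{l=i+1}^j\tau_l\le3\tau_N\le\frac\eta4\,r^iG_0\ell.$$

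Hence $\phi_i(y)\le\phi_j(y)-\tau_j$.

*Passing to the envelope.* In both cases the gap is at least $\tau_{\max\{i,j\}}$, and $\phi_i-\phi_j$ is $2G_{\max\{i,j\}}$-Lipschitz. Thus, for all the indices $i$ considered above,

$$\phi_i(y')\le\phi_j(y')\quad\text{whenever }\|y'-y\|\le2G_j/\Lambda. \tag{4.7}$$

In particular, $H=\phi_0$ within distance $2G_0/\Lambda$ of $\Gamma_0$, and $H=\phi_N$ within distance $2G_N/\Lambda$ of $P_{N+1}$. Statements (a) and (c) follow from (4.6).

For (b), let $g$ be the gradient at $y$ of the Moreau envelope of $H_j=\max\{\phi_{j-1},\phi_j\}$, and put $y'=y-g/\Lambda$. Then $g\in\partial H_j(y')$, so $g$ is a convex combination of $-G_{j-1}a_{j-1}$ and $-G_ja_j$. In particular, $\|g\|\le G_j$, and (4.7) gives $H(y')=H_j(y')$. Since $H\ge H_j$, we obtain $g\in\partial H(y')$, that is, $g=\nabla h(y)$. Finally, (4.5) gives $-g^{\mathsf T}v_j\ge\min\{\eta G_{j-1},\lambda G_j\}=\lambda G_j$. □

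We now make Algorithm 2.1 spend many iterations near $\Gamma_0$ and then follow the rest of the path.

**Lemma 4.3.** *In the setting above, suppose that*

$$c\beta^{p-1}G_N^{p-2}\le\lambda, \tag{4.8}$$

*and put $T=\lfloor\ell/(2c\beta^pG_0^{p-1})\rfloor$. There is an admissible run with $\|g_0\|=G_0$ and $\|g_k\|\ge G_N/2$ for some $k\ge T$. Each of its direction sets consists of $\mathcal D$ and at most one more vector.*

*Proof. The objective.* Let $\mathcal B\subset\mathbb R^{n-1}$ be the closed ball of radius $3\ell$ about the origin. It contains all the segments $\Gamma_j$ and the region in Lemma 4.2(a). Take $x_0=0$ and

$$f(y,z)=h(y)+\frac L4\operatorname{dist}(y,\mathcal B)^2+\frac L2z^2.$$

This function is convex, and its gradient is $L$-Lipschitz because $\Lambda\le L/2$. If $f(y,z)\le f(x_0)$, convexity of $h$ and (4.4) give

$$\frac L4\operatorname{dist}(y,\mathcal B)^2+\frac L2z^2\le G_0\|y\|\le\frac{L\ell}{128}\|y\|.$$

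This is impossible for $\|y\|>4\ell$, where $\operatorname{dist}(y,\mathcal B)\ge\|y\|/4$. Hence $\|y\|\le4\ell$ and $|z|\le\ell/4$. The initial level set has diameter at most $10\ell\le R$, so Assumption 2.2 holds.

*Control of the step size.* We choose the direction sets inductively, maintaining

$$x_k=(y_k,0),\qquad y_k\in\mathcal B,\qquad \alpha_k\ge\theta\beta\|g_k\|. \tag{4.9}$$

This holds at $k=0$ by (4.4). Under (4.9), we have $g_k=(\nabla h(y_k),0)$, and every $d\in\mathcal D$ fails (2.1), because

$$f(x_k+\alpha_kd)-f(x_k)\ge-\alpha_k\|g_k\|+\frac L2\sigma^2\alpha_k^2\ge0.$$

If $\alpha_k\ge\beta\|g_k\|$, we set $\mathcal D_k=\mathcal D$. The iteration is unsuccessful and (4.9) persists.

If $\alpha_k<\beta\|g_k\|$, we set $\mathcal D_k=\mathcal D\cup\{(d_k,0)\}$. The unit vector $d_k$ is chosen below so that (2.1) holds and $y_{k+1}\in\mathcal B$. Then (4.9) persists because

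$$\theta\beta\|g_{k+1}\|\le\theta\beta\|g_k\|+\beta\Lambda\alpha_k\le\gamma\alpha_k.$$

*The first $T$ successful iterations.* Let $\lambda_0=c\beta^{p-1}G_0^{p-2}$. By (4.8) and $p\ge2$, we have $\lambda_0\le\lambda<1$. Fix a unit vector $u\in\mathbb R^{n-1}$ orthogonal to $v_0$, and take

$$d_k=\lambda_0v_0\pm\sqrt{1-\lambda_0^2}\,u,$$

with the sign chosen so that $\pm u^{\mathsf T}y_k\le0$. We claim that after $i\le T$ such steps, the current point is $\xi v_0+\zeta u$ with

$$0\le\xi\le i\lambda_0\beta G_0\le\ell/2,\qquad |\zeta|\le\beta G_0.$$

Indeed, any such point lies in the convex region of Lemma 4.2(a). There $\|g_k\|=G_0$, so the next step has length $\alpha_k<\beta G_0$, and the claim follows by induction. Each of these steps lowers $f$ by $\lambda_0G_0\alpha_k=c(\beta G_0)^{p-1}\alpha_k>c\alpha_k^p$.

*The remaining successful iterations.* Let $\bar y$ be the point reached so far. Let $\Gamma$ be the path formed by $[\bar y,P_1],\Gamma_1,\dots,\Gamma_N$. On its first segment, $\nabla h=-G_0v_0$, and $h$ decreases at rate at least $G_0/2\ge\lambda G_0$, since $\xi\le\ell/2$ and $|\zeta|\le\ell/64$. The numbers $G_j$ are increasing. Hence Lemma 4.2(b) shows that, beyond any point $y\in\Gamma$, the function $h$ decreases at rate at least $\lambda\|\nabla h(y)\|$ per unit of arc length.

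Suppose that $y_k\in\Gamma$ and $\alpha_k<\beta\|g_k\|$. If $\|P_{N+1}-y_k\|<\alpha_k$, we stop the construction. Otherwise, by continuity, some later point $y_{k+1}$ of $\Gamma$ is at distance exactly $\alpha_k$ from $y_k$. We take $d_k=(y_{k+1}-y_k)/\alpha_k$. The arc between these points has length at least $\alpha_k$. Using (4.8) and $\|g_k\|\le G_N$, we obtain

$$h(y_k)-h(y_{k+1})\ge\lambda\|g_k\|\alpha_k\ge c(\beta\|g_k\|)^{p-1}\alpha_k>c\alpha_k^p.$$

*Termination.* Throughout the construction, $\|g_k\|\ge\lambda G_0$, so (4.9) bounds $\alpha_k$ away from zero. Since $f$ is bounded below, there are finitely many successful iterations. The lower bound on $\alpha_k$ then excludes infinitely many unsuccessful ones. The construction therefore stops at some $k\ge T$. At that index, Lemma 4.2(c) gives

$$G_N\le\|g_k\|+\Lambda\alpha_k\le(1+\Lambda\beta)\|g_k\|\le2\|g_k\|.$$

We complete the run by setting $\mathcal D_i=\mathcal D$ for all $i\ge k$. □

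### 4.4 Proof of Theorem 4.1

*Proof. Upper bounds.* Let $j\ge k$, and choose $i\le k$ with $\|g_i\|\le(C_0/k)^{1/s}$. If $p\le2$, Lemma 4.1 gives

$$\|g_j\|\le M(C_0/k)^{p-1}. \tag{4.10}$$

If $p>2$, then (2.2) gives $\|g_j\|^2\le2L\Delta_j\le2L\Delta_i\le2LR\,(C_0/k)^{1/(p-1)}$.

Since $W_n$ is nonincreasing, it suffices to prove the lower bounds for large $k$.

*Lower bound for $p\le2$.* Let $G=c\,(R/(4k))^{p-1}$, with $k$ so large that $G\le LR/4$. Take $\|x_0\|=R/2$ and the Huber function

$$f(x)=\begin{cases}L\|x\|^2/2, & \|x\|\le G/L,\\ G\|x\|-G^2/(2L), & \|x\|>G/L.\end{cases}$$

Assumption 2.2 holds. As $f$ is $G$-Lipschitz, every accepted step has length at most $(G/c)^{1/(p-1)}=R/(4k)$. Hence $\|x_k\|\ge R/4$ and $\|g_k\|=G$, for any direction sets satisfying Assumption 2.1.

*Lower bound for $p>2$.* Let $N=\lceil2/(p-2)\rceil$, $\varphi=\pi/(4N)$, and $\eta=\frac12\sin\varphi$. In a plane of $\mathbb R^{n-1}$, take

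$$v_j=(\cos j\varphi,\ \sin j\varphi),\qquad w_j=(-\sin j\varphi,\ \cos j\varphi).$$

Since $w_j^{\mathsf T}v_i=\sin((i-j)\varphi)$ and $v_0^{\mathsf T}v_1=\cos\varphi$, this is an $(N,\eta)$-ladder. Set $r=1/2$ and $E=2^{-N}\eta\Lambda\ell/64$, so that $G_0=Eq^{-2N}$ and $G_N=Eq^{-N}$. Choose $q$ so that

$$G_0=\left(\frac{\ell}{2c\beta^pk}\right)^{1/(p-1)}.$$

Then $T=k$, and $q\to\infty$ as $k\to\infty$. The left side of (4.8) is $O(q^{-2})$, while the right side is $\eta/(8q)$. For large $k$, Lemma 4.3 therefore applies and gives

$$W_n(k)\ge\frac{G_N}2=\frac{\sqrt E}{2}\left(\frac{\ell}{2c\beta^pk}\right)^{1/(2p-2)}.\qquad\square$$

**Remark 4.1.** Until the construction in Lemma 4.3 stops, at most one polled direction satisfies (2.1) at each iteration. The lower bounds thus hold for complete polling and for opportunistic polling in any order.

If $\kappa\le1/\sqrt n$, we may place the $z$-axis along $(1,\dots,1)$ and let $\mathcal D$ be the $2n$ coordinate directions, with $\sigma=1/\sqrt n$. The rates in Theorem 4.1 are then attained by coordinate search with at most one extra direction per iteration.

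## 5 Extensions to growing dimensions

We now fix $p=2$ and examine the constant in (4.10).

**Theorem 5.1.** *Let $p=2$ and $t=L/c$. There is a constant $A\ge1$, depending only on $\alpha_0,\theta,\gamma,\kappa,R$, such that the following statements hold whenever $t\ge A$.*

(a) *For all $n\ge6$,*
$$\exp\big(t^{(n-5)/9}\big)\ \le\ \sup_{k\ge1}\frac{k\,W_n(k)}{L}\ \le\ \exp\big(t^{2n}\big).$$

(b) *For all $n\ge1$ and $k\ge1$,*
$$W_n(k)\le ALt\,k^{-\frac12-\frac1{At}}.$$

(c) *For all $k\ge2$ and $n\ge5+2\log_2(3+\log k)$,*
$$W_n(k)\ge A^{-1}L\,k^{-\frac12-\frac At}.$$

Two further lemmas are needed. The first is a dimension-free counterpart of Lemma 4.1. Its small gain in the exponent is analogous to the one in Gehring's lemma [5].

**Lemma 5.1.** *Let $p=2$ and $\omega=c/(\gamma K)\in(0,1)$. In an admissible run,*

$$\|g_j\|^{2-\omega}\le2(LR)^{1-\omega}\|g_i\|\quad\text{whenever }i\le j.$$

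*Proof.* Assume $g_j\ne0$, and let $\hat x=x_j-g_j/L$. For $i\le k\le j$, define

$$F_k=f(x_k)-f(\hat x),\qquad S_k=\frac{\|g_j\|}{L}+\sum_{l=k}^{j-1}\|x_{l+1}-x_l\|.$$

Then $F_k\ge F_j\ge\|g_j\|^2/(2L)>0$. Since $S_k\ge\|x_k-\hat x\|$, convexity gives $F_k\le\|g_k\|S_k$.

If iteration $k<j$ is successful, Lemma 3.1 yields $F_{k+1}\le K\gamma\alpha_kS_{k+1}$. By (2.1) and Bernoulli's inequality,

$$\frac{F_k}{F_{k+1}}\ge1+\frac{c\alpha_k^2}{F_{k+1}}\ge1+\frac{\omega\alpha_k}{S_{k+1}}\ge\left(1+\frac{\alpha_k}{S_{k+1}}\right)^{\omega}=\left(\frac{S_k}{S_{k+1}}\right)^{\omega}.$$

Unsuccessful iterations change neither $F_k$ nor $S_k$, so $F_k/S_k^\omega$ is nonincreasing. Using $F_i\le\Delta_i\le R\|g_i\|$, we conclude that

$$\frac{\|g_j\|^{2-\omega}}{2L^{1-\omega}}\le\frac{F_j}{S_j^\omega}\le\frac{F_i}{S_i^\omega}\le F_i^{1-\omega}\|g_i\|^\omega\le R^{1-\omega}\|g_i\|.\qquad\square$$

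The second lemma provides ladders whose length is exponential in $n$.

**Lemma 5.2.** *Let $n\ge6$, $0<\eta\le1/80$, and $N\ge1$. If $N+2\le(20\eta)^{-(n-5)/4}$, then $\mathbb R^{n-1}$ contains an $(N,\eta)$-ladder.*

*Proof.* Put $m=\lfloor n/2\rfloor-1$ and $\delta=\sqrt{20\eta}$. The balls of radius $\delta$ around a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{m-1}$ cover that ball. Such a subset therefore has at least $\delta^{-(m-1)}\ge N+2$ points. Lifting them to the upper unit hemisphere of $\mathbb R^m$ does not reduce their distances. We obtain unit vectors $u_0,\dots,u_{N+1}$ with $u_i^{\mathsf T}u_j\le1-10\eta$ for $i\ne j$.

In $\mathbb R^m\times\mathbb R^m\times\mathbb R\subseteq\mathbb R^{n-1}$, let $\hat u_j$ be the copy of $u_j$ in the first factor if $j$ is even, and in the second if $j$ is odd. Let $e$ be a unit vector of the third factor. Put $b=1-5\eta$ and

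$$v_j=\frac{\hat u_j+e}{\sqrt2},\qquad \tilde w_j=\hat u_{j+1}+b(\hat u_j-e).$$

Then

$$\sqrt2\,\tilde w_j^{\mathsf T}v_i=\hat u_{j+1}^{\mathsf T}\hat u_i+b\,\hat u_j^{\mathsf T}\hat u_i-b.$$

This equals $0$ for $i=j$ and $5\eta$ for $i=j+1$. For $i<j$, it is at most $-5\eta$ if $j-i$ is odd, and at most $-10\eta b\le-5\eta$ if $j-i$ is even. Since $\sqrt2\,\|\tilde w_j\|\le\sqrt6<5/2$ and $v_0^{\mathsf T}v_1=1/2$, the vectors $v_j$ and $w_j=\tilde w_j/\|\tilde w_j\|$ form a ladder. □

*Proof of Theorem 5.1.* Below, $C\ge1$ denotes a constant that may change from line to line. Both $C$ and the meaning of "large $t$" depend only on $\alpha_0,\theta,\gamma,\kappa,R$. For $p=2$ and $t\ge1$, the definitions give

$$K\le CL,\qquad C_0\le CLt,\qquad Q=1+t,\qquad \mu\ge\omega\ge\frac1{Ct}.$$

*Upper bound in (a).* By (4.10), $kW_n(k)/L\le Ct\,(2+2t)^{(1+Ct)^n}$. For large $t$, we have $1+Ct\le t^{3/2}$ and $\log(Ct)+\log(2+2t)\le t^{1/2}$. The logarithm of the bound is then at most $t^{(3n+1)/2}\le t^{2n}$.

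*Statement (b).* Lemmas 3.2 and 5.1 give $\big(W_n(k)/(LR)\big)^{2-\omega}\le Ct/k$. The claim follows because $\frac12+\frac\omega4\le\frac1{2-\omega}\le1$.

*Setup for the lower bounds.* We apply Lemma 4.3 with $q=3/\eta$. Put $\chi=c\beta=2/(\theta\sigma^2t)$. Condition (4.8) becomes

$$\chi\le\eta^2(1-r)/12. \tag{5.1}$$

When (5.1) holds, each of $\eta$, $r$, $\chi$, and $\beta\Lambda$ is at most $1$. Moreover, $\Lambda\ell\ge L/C$ by (4.2). Hence

$$T=\left\lfloor\frac{32\,q^{2N}}{\eta r^N\chi\beta\Lambda}\right\rfloor\ge q^{2N},\qquad W_n(T)\ge\frac{G_N}2\ge\frac{\eta L}{C}\left(\frac rq\right)^N. \tag{5.2}$$

*Lower bound in (a).* Take $r=1/2$ and $\eta=\sqrt{24\chi}$, so that (5.1) holds. Since $\eta$ is a constant multiple of $t^{-1/2}$, for large $t$ we have $\eta\le1/80$ and $(20\eta)^{-1/4}\ge6t^{1/9}$. Lemma 5.2 then provides a ladder with $N=\lceil t^{(n-5)/9}\rceil+2$. By (5.2), for large $t$,

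$$\frac{T\,W_n(T)}{L}\ge\frac{\eta}{C}\left(\frac{3}{2\eta}\right)^N=\frac{9}{4C\eta}\left(\frac3{2\eta}\right)^{N-2}\ge\exp(N-2)\ge\exp\big(t^{(n-5)/9}\big).$$

*Statement (c).* Take $\eta=1/80$, so that $q=240$, and $r=1-12\chi/\eta^2$. For large $t$, we have $r\ge1/2$, and (5.1) holds with equality. Let $N=\lceil\log k/(2\log q)\rceil$. Then $N+2\le3+\log k\le2^{(n-5)/2}$, so Lemma 5.2 provides a ladder. By (5.2), $T\ge k$ and

$$W_n(k)\ge\frac{\eta L}{C}\cdot\frac rq\cdot k^{-\frac12-\frac{\log(1/r)}{2\log q}}.$$

Finally, $\log(1/r)\le2(1-r)\le C/t$. Taking $A$ large enough proves all three statements. □

**Remark 5.1.** Theorem 5.1 keeps $\kappa$ fixed as $n$ grows, which requires large direction sets. A doubly exponential rebound also occurs with at most $2n+1$ directions. Let $n\ge9$ and $\kappa\le1/\sqrt n$, and use the coordinate directions as in Remark 4.1. Take $\eta=1/80$, $q=240$, $r=1/2$, and $N=\lfloor2^{(n-5)/2}\rfloor-2$. Condition (5.1) holds if $L/c\ge48\cdot80^2\,n/\theta$. Lemma 4.3 then gives a run with $\|g_k\|\ge\frac12\,240^N\|g_0\|$ for some $k$.

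## 6 Concluding remarks

Under Assumptions 2.1 and 2.2, the full limit established in [8] has an exact worst-case rate in every dimension $n\ge3$ (Theorem 4.1). The quadratic forcing function gives the best rate, $k^{-1}$, and every $p>2$ gives a rate slower than $k^{-1/2}$. For large $L/c$, the rate $k^{-1}$ can take very long to appear: the worst case decays no faster than $k^{-1/2-O(c/L)}$ for a number of iterations that is doubly exponential in $n$ (Theorem 5.1).

Two questions are not settled here.

- Our upper bounds cover a fixed direction set, but Lemma 4.3 changes one direction during the run. Does plain coordinate search admit doubly exponential rebounds?
- The lower bound for $p>2$ uses two variables for the ladder and one to make the base directions fail. Does the same rate hold for $n=2$?
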